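# Learning Trees from Contagion: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amin, Heidari and Kearns proved that a tree can be learned exactly from independent cascades when only the seeds and the final infections are observed. We give a short, self-contained proof for the same algorithm and estimator. Two couplings, one adding a seed and one forcing an edge to be active, replace their product formula for lifts. One use of Hoeffding's inequality replaces their analysis of a ratio of counts and slightly improves the sample bound.

## 1. Introduction

We revisit the problem of recovering a network from the beginning and the end of a contagion. A health agency, for instance, may know the first cases of each outbreak and the people who eventually fell ill, but not the order of the infections. It would like to infer who is in contact with whom.

Amin, Heidari and Kearns (2014), henceforth AHK, solved this problem for trees. Their main theorem concerns *passive* seeds, where vertices are seeded independently with unknown probabilities. It says that a greedy algorithm recovers an $n$-vertex tree with probability at least $1-\delta$ from
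$$O\!\left(\Delta^{-4}L_{\min}^{-2}\log(n/\delta)\right)$$
samples. Here $\Delta$ bounds the model's probabilities away from 0 and 1, and $L_{\min}$ is the least influence that seeding a vertex has on a neighbor.

Section 4 proves this theorem in full, with $\Delta^{-3}$ in place of $\Delta^{-4}$. The idea is to compare influences without computing them, and the only outside result used is Hoeffding's inequality. Section 3 covers AHK's easier theorem on *active* seeds. Theorems 1–3 are numbered as in their paper. Section 5 is a supplement, not needed for those theorems, in which the same couplings give a sample bound linear in $1/L_{\min}$.

### 1.1. Related Work

The model, the lift statistic, its estimator and the cut argument in Theorem 2 are AHK's, and we keep the outline of their proof. Identity (1) below is also theirs (their Lemma 5). They obtain it by repeating the calculation behind their product formula, and apply it only to graphs with cycles. We prove it directly and use it in place of that formula. We know of no other proof of the passive theorem.

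Supeesun and Fakcharoenphol (2017) extend the active result to certain graphs of large girth and to graphs of bounded degree. Hoffmann and Caramanis (2019) learn trees from final infections when each cascade has a single, uniformly random seed. Their Lemma 1, on co-infection probabilities, is a close analogue of our Lemma 1. Its proof needs the infected set to be connected, which fails with several seeds.

The tools are classical. Independent seeds are the ghost field of percolation theory (Aizenman & Barsky, 1987), and forcing the state of one coin is the standard device for studying pivotal edges (see Grimmett, 1999). The greedy procedure is Borůvka's (1926). Learning a tree as a maximum spanning tree of pairwise statistics goes back to Chow and Liu (1968).

## 2. Models

Let $T=(V,E)$ be an unknown undirected tree on a known set of $n\ge2$ vertices. In an independent cascade, each edge $e$ is *active* independently with unknown probability $p_e$. A *cluster* is a connected component of the graph on $V$ formed by the active edges. A seed set $S$ infects the union $A=A(S)$ of the clusters that meet $S$. The learner sees pairs $(S_i,A_i)$ for $i=1,\dots,M$, with fresh coins in each round.

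In the *active* model the learner chooses each $S_i$. In the *passive* model each vertex $u$ is a seed with unknown probability $q_u$, independently of all other coins.

Let $\Delta>0$ be the least of the numbers $p_e$ and $1-p_e$ and, in the passive model, also $q_u$ and $1-q_u$. Throughout, $0<\delta<1$.

## 3. Learning Trees from Active Seeds

The following argument is a condensed form of AHK's.

**Theorem 1.** *In the active model, $n\lceil\Delta^{-2}\ln(n^2/\delta)\rceil$ samples suffice to recover $T$ in polynomial time with probability at least $1-\delta$.*

*Proof.* Use each vertex as the sole seed $m=\lceil\Delta^{-2}\ln(n^2/\delta)\rceil$ times. Output the pair $uv$ if, for every third vertex $w$, some $A_i$ contains $u$ and $v$ but not $w$.

Each $A_i$ is connected, so if it contains $u$ and $v$, it contains the path between them. Hence no non-edge is output.

Now take an edge $uv$ and a third vertex $w$. A round seeded at $u$ gives the required $A_i$ if $uv$ is active and the last edge of the path from $u$ to $w$ is inactive. This has probability at least $\Delta^2$, so it fails in all $m$ rounds with probability at most $\delta/n^2$. There are fewer than $n^2$ choices of the edge and $w$. ∎

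## 4. Learning Trees from Passive Seeds

### 4.1. Comparing Lifts

The *lift* of $u$ on $v$, and the least lift across an edge, are
$$L(v\mid u)=P(v\in A\mid u\in S)-P(v\in A),\qquad L_{\min}=\min_{xy\in E}L(y\mid x).$$

**Lemma 1.** *If $u$ and $v$ are not adjacent and $xy$ is an edge of the path between them, then $L(v\mid u)\le(1-\Delta)\,L(y\mid x)$.*

*Proof.* Since the coins are independent, conditioning on $u\in S$ has the same effect as adding $u$ to $S$. Adding $u$ never removes an infection, and it newly infects $v$ exactly on the event
$$D_{uv}=\{u\text{ and }v\text{ lie in one cluster, which contains no seed}\}.$$
Therefore, for every pair of vertices,
$$L(v\mid u)=P(D_{uv}).\tag{1}$$

Choose an edge $f\ne xy$ of the path. Let $D^*$ be the event that $D_{uv}$ holds after $f$ is forced to be active. This event is independent of the coin of $f$, and $D_{uv}=D^*\cap\{f\text{ active}\}$.

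Moreover, $D^*\subseteq D_{xy}$. Indeed, on $D^*$ the edge $xy$ is active and its cluster is seedless when $f$ is forced, and returning $f$ to its true state can only shrink that cluster. Hence
$$P(D_{uv})=p_f\,P(D^*)\le(1-\Delta)\,P(D_{xy}).\qquad∎$$

By (1), lifts are symmetric. Also $L_{\min}>0$, because $D_{xy}$ occurs whenever the edge $xy$ is active and $S=\emptyset$.

### 4.2. Algorithm

By Lemma 1, the largest lift across any cut belongs to an edge of $T$. AHK's algorithm uses this fact repeatedly.

> **Algorithm 1.** Input: estimates $\hat L(v\mid u)$.
>
> 1. Set $\hat E=\emptyset$.
> 2. While $(V,\hat E)$ is disconnected: for each component $C$, select a pair $u\in C$, $v\notin C$ maximizing $\hat L(v\mid u)$, and then add all the selected pairs to $\hat E$.
> 3. Return $\hat E$.

The estimates are the empirical lifts
$$\hat L(v\mid u)=\frac{\#\{i: u\in S_i,\ v\in A_i\}}{\#\{i: u\in S_i\}}-\frac{\#\{i: v\in A_i\}}{M},$$
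with $0/0=0$. As in AHK, the running time is measured with this table as input. Building the table takes $O(Mn^2)$ time.

### 4.3. Analysis

**Theorem 2.** *If $|\hat L(v\mid u)-L(v\mid u)|<\Delta L_{\min}/2$ for all $u,v$, then Algorithm 1 returns $E$ in time $O(n^2\log n)$.*

*Proof.* Suppose $u\in C$ and $v\notin C$ are not adjacent. The path between them has an edge $xy$ with $x\in C$ and $y\notin C$. Lemma 1 gives $L(y\mid x)-L(v\mid u)\ge\Delta L_{\min}$, so $\hat L(y\mid x)>\hat L(v\mid u)$. Thus only edges of $T$ are selected.

Each round takes $O(n^2)$ time and at least halves the number of components. The output is a connected spanning subgraph of $T$, so it is $T$. ∎

We now use the inequality of Hoeffding (1963): the average of $N$ independent Bernoulli($\mu$) variables differs from $\mu$ by $\epsilon$ or more with probability at most $2e^{-2\epsilon^2N}$.

**Theorem 3 (main theorem).** *In the passive model, suppose*
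$$M\ge\frac{16}{\Delta^3L_{\min}^2}\ln\frac{4n^2}{\delta}.$$
*Then, with probability at least $1-\delta$, we have $|\hat L(v\mid u)-L(v\mid u)|<\Delta L_{\min}/2$ for all $u,v$, and Algorithm 1 returns $E$ in time $O(n^2\log n)$.*

*Proof.* Put $\epsilon=\Delta L_{\min}/4$. Each of the two terms of $\hat L(v\mid u)$ is the frequency of $v\in A$ among the samples satisfying an event $F$. This event is either $\{u\in S\}$ or the sure event, so $r=P(F)\ge\Delta$.

Condition on which samples satisfy $F$, and let $N$ be their number. By Hoeffding's inequality, the frequency misses $P(v\in A\mid F)$ by $\epsilon$ or more with probability at most $2e^{-2\epsilon^2N}$. This bound holds trivially if $N=0$. Since $N$ is binomial with parameters $M$ and $r$, the unconditional probability is at most
$$2\left(1-r\,(1-e^{-2\epsilon^2})\right)^M\le2e^{-\Delta\epsilon^2M}\le\frac{\delta}{2n^2},$$
where we used $1-e^{-2t}\ge t$ for $0\le t\le1/2$.

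There are $n^2+n\le2n^2$ frequencies. With probability at least $1-\delta$, each has error less than $\epsilon$, so every estimated lift has error less than $2\epsilon$. Theorem 2 then applies. ∎

### 4.4. Comparison with the Original Proof

The proof is now complete. It omits two parts of AHK's argument.

First, AHK compute the lift. They expand both of its terms according to whether the path is active, cancel by conditional independence, and introduce "infecting tributaries" to write the result as a product $\phi\psi$. A second lemma compares the factors separately. Adding a seed makes the cancellation automatic, and the inclusion $D^*\subseteq D_{xy}$ does the work of both comparisons.

Second, AHK control three counts separately, using additive and multiplicative concentration bounds, and then carry the errors through a quotient. Conditioning on which samples satisfy $F$ turns that quotient into an ordinary average. The denominator then needs no accuracy guarantee, which also accounts for the better power of $\Delta$.

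## 5. Supplement: Linear Dependence on the Minimum Lift

Theorem 4 of AHK gives trees with arbitrarily small $L_{\min}$ that require $(32\Delta L_{\min})^{-1}$ samples. For fixed $\Delta$, a different score matches this up to a logarithmic factor, even when the seeds are hidden. Define
$$h(u)=P(u\notin A),\qquad h(u,v)=P(u\notin A,\ v\notin A),\qquad R(u,v)=\frac{h(u,v)}{h(u)h(v)}.$$
These quantities are positive because $P(S=\emptyset)>0$.

**Lemma 2.** *Every edge $e=xy$ satisfies $L(y\mid x)=p_e\,h(x,y)$. If $e$ lies on the path between non-adjacent vertices $u$ and $v$, then $R(x,y)\ge(1+\Delta^2p_e)\,R(u,v)$.*

*Proof.* Run the same coins on the forest $T-e$, whose two sides are independent. Let $g(w)$ be the probability that $w$ is uninfected there. The vertices $x,y$ are both uninfected in $T$ exactly when both are uninfected in $T-e$, an event independent of the coin of $e$. So $h(x,y)=g(x)g(y)$, and (1) gives the first claim. Restoring $e$ only adds infections, so $h(u,v)\le g(u)g(v)$.

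By symmetry, assume that $u$ is on the side of $x$ and $u\ne x$. With probability $s=p_e(1-g(y))\ge\Delta p_e$, the edge $e$ is active and $y$ is infected in $T-e$. On this event, restoring $e$ acts on the side of $x$ like adding the seed $x$. Otherwise it has no effect on that side. Hence every $w$ on that side satisfies
$$h(w)=g(w)-s\,\ell(w),$$
where $\ell(w)$ is the probability of $D_{xw}$ in $T-e$.

We have $\ell(x)=g(x)$. Forcing an edge of the path from $x$ to $u$, as in Lemma 1, gives $\ell(u)\le(1-\Delta)g(u)$, because the resulting event $D^*$ leaves $u$ uninfected in $T-e$. Therefore
$$\frac{h(u)}{g(u)}\ge1-s+\Delta s\ge(1+\Delta s)(1-s)\ge(1+\Delta^2p_e)\,\frac{h(x)}{g(x)}.$$
On the other side, where possibly $v=y$, the same argument gives $h(v)/g(v)\ge h(y)/g(y)$. Combining the two bounds,
$$R(u,v)\le\frac{g(u)g(v)}{h(u)h(v)}\le\frac{R(x,y)}{1+\Delta^2p_e}.\qquad∎$$

We use the inequality of Okamoto (1959): if $\hat\mu$ is the average of $M$ independent Bernoulli($\mu$) variables, then $P(|\sqrt{\hat\mu}-\sqrt\mu|\ge\epsilon)\le2e^{-M\epsilon^2}$.

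**Theorem 4.** *In the passive model, $T$ can be recovered from $A_1,\dots,A_M$ alone, in time $O(Mn^2+n^2\log n)$ and with probability at least $1-\delta$, provided*
$$M\ge\frac{400\,\ln(2n^2/\delta)}{\Delta^4L_{\min}\max\{\Delta,L_{\min}\}}.$$

*Proof.* Put $\epsilon=\sqrt{\ln(2n^2/\delta)/M}$, and write $\hat h$ for the empirical version of $h$. Run Algorithm 1 on the scores
$$W(u,v)=\frac{\sqrt{\hat h(u,v)}-\epsilon}{\left(\sqrt{\hat h(u)}+\epsilon\right)\left(\sqrt{\hat h(v)}+\epsilon\right)}.$$
There are at most $n^2$ frequencies, so with probability at least $1-\delta$ all their square roots are accurate to within $\epsilon$. Assume this holds. Then $W\le\sqrt R$ for every pair.

Fix an edge $e=xy$ and put $\gamma=\Delta^2p_e\le1/4$. Lemma 2 gives $L_{\min}\le p_eh(x,y)$, and hence also $\max\{\Delta,L_{\min}\}\le p_e$. The bound on $M$ therefore yields $2\epsilon\le(\gamma/10)\sqrt{h(x,y)}$. Since $h(x)$ and $h(y)$ are at least $h(x,y)$,
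$$\frac{W(x,y)}{\sqrt{R(x,y)}}\ge\frac{1-\gamma/10}{(1+\gamma/10)^2}\ge1-0.3\gamma>\frac1{\sqrt{1+\gamma}}.$$
The last step holds because $(1-0.6\gamma)(1+\gamma)>1$ for $0<\gamma\le1/4$.

By Lemma 2, $W(x,y)>\sqrt{R(u,v)}\ge W(u,v)$ for every non-adjacent pair $u,v$ whose path contains $e$. As in the proof of Theorem 2, the algorithm selects only edges of $T$ and returns $E$. ∎
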